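# Sum-of-Squares Limits of Matched Filters for Noisy Induced Subgraph Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph matching matched filter looks for a noisy copy of an $m$-vertex template in an $n$-vertex network by minimizing edge errors over all injections. Sussman, Park, Priebe and Lyzinski proved that, in a correlated random graph model, the minimizer is the true correspondence once $m\gg\log n$. We determine how strong a semidefinite relaxation must be to inherit this guarantee. For density $1/2$, any fixed correlation in $(0,1)$, and $\log n\ll m\le n^{1-\epsilon}$, level $\Theta(\log n)$ of the sum-of-squares hierarchy is necessary and sufficient. At level $o(\log n)$, under each of their three padding schemes, every optimal solution matches a vanishing fraction of the vertices correctly. The reason is that the relaxation sees an almost complete induced copy of the template even in an independent random graph. The corresponding phenomenon for cliques stops at $\sqrt n$ vertices. For random templates it persists up to $n^{1-o(1)}$.

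## 1 Introduction

A recurring task in network analysis is to find a known pattern inside a much larger network. A brain region seen in one hemisphere may be sought in the other, or a group of accounts from one platform on a second. The pattern, or template, can be large, and its copy is rarely exact.

Sussman, Park, Priebe and Lyzinski [1] approach this task by padding the template's adjacency matrix and solving a graph matching problem. They prove that, with suitable padding, the global optimum is correct even for very small templates. They have no efficient way to compute that optimum. In practice they run a local search on a nonconvex relaxation, and read a large gap in the objective as evidence of success.

A convex relaxation with the same guarantee would supply both an algorithm and a proof that no better match had been missed. The simplest convex relaxation already fails for graphs of equal order [2], but much stronger ones exist. The sum-of-squares hierarchy contains the usual lift-and-project relaxations [3], and its level $d$ has size $n^{O(d)}$.

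Earlier work does not settle the level that is needed. The information-theoretic threshold for noiseless templates is known [4], and dense graphs of equal order can be matched in polynomial time at any constant correlation [5]. Abram et al. [6] conjectured that a random template with $m\le n^{1-\epsilon}$ is hard to detect. The best evidence we know of is due to Bogdanov, Jones, Rosen and Zadik [7], who rule out detection by polynomials of degree $o((\log n/\log\log n)^2)$. Such a bound does not by itself limit semidefinite programs.

We prove a sum-of-squares lower bound of the optimal order $\log n$ throughout this range of $m$. Thus the guarantee of [1] cannot be transferred to any polynomial-size level of the hierarchy.

## 2 Background for Relaxed Matching

Let $A$ and $B$ be the adjacency matrices of the template, on $[m]$, and the host, on $[n]$. Put $\tilde A=2A-\mathbf J$ and $\tilde B=2B-\mathbf J$, where $\mathbf J$ is the all-ones matrix. Logarithms are to base 2, and $\|\cdot\|$ is the operator or Euclidean norm. "With high probability" refers to $n\to\infty$.

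A *node* is a pair $(i,u)\in[m]\times[n]$, with *template label* $i$ and *host label* $u$. The two kinds of label are regarded as distinct, and $\mathrm{lab}(W)$ is the set of labels used by a set $W$ of nodes. A *matching* is a set of nodes with no repeated label.

For two nodes $a=(i,u)$ and $b=(j,v)$ of a matching, put $\chi_{ab}=\tilde A_{ij}\tilde B_{uv}$. For a set $E$ of such pairs, put $\chi_E=\prod_{ab\in E}\chi_{ab}$. A matching is *faithful* if all its $\chi_{ab}$ equal 1, that is, if it is an isomorphism between induced subgraphs.

### 2.1 Contrasts with Planted Clique

The closest earlier result is that of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [8]: level $o(\log n)$ cannot rule out a clique of size $n^{1/2-o(1)}$ in $G(n,1/2)$. Their method has since been applied to other problems, including densest subgraph [9]. Sum-of-squares lower bounds are also known for approximate graph isomorphism [10], but for specially constructed pairs of graphs.

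Faithful matchings are cliques in a graph on the $mn$ nodes, but two features keep [8] from applying. First, this graph has about $m^2n^2$ pairs and only $O(n^2)$ random bits. Giving each template vertex its own block of host vertices restores independence, but confines the argument to $m$ below $\sqrt n$. Second, a good match uses almost every template vertex. The constraint that each is used at most once is then nearly tight, and cannot be treated as a small perturbation.

### 2.2 Sum-of-Squares Relaxations

For an injection $\tau:[m]\to[n]$, let $x_{iu}$ indicate that $\tau(i)=u$, and let $x_S=\prod_{a\in S}x_a$. Let $\mathcal F_k$ be the space of functions on injections given by polynomials of degree at most $k$ in these variables.

**Definition 1.** A *level-$d$ solution* is a linear map $\tilde{\mathbb E}:\mathcal F_{2d}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal F_d$. A level-$d$ solution *on matchings* is defined in the same way, with matchings in place of injections.

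A solution therefore respects every identity of degree at most $2d$ that holds for injections. For any $d$ template vertices, the indicators of their possible assignments lie in $\mathcal F_d$, equal their own squares, and sum to 1. So $\tilde{\mathbb E}$ induces a probability distribution on those assignments, which we call a *local distribution*. Hard seeds are imposed by allowing only the injections that match them correctly.

### 2.3 Statistical Models

**Definition 2** ([1])**.** We write $(A,B)\sim\mathrm{CorrER}(\Lambda,R)$ if the following hold. The pairs $(A_{uv},B_{uv})$ with $u<v\le m$, and the remaining entries $B_{uv}$ with $u<v$, are mutually independent. Entries in position $uv$ are Bernoulli with mean $\Lambda_{uv}$, and $\mathrm{corr}(A_{uv},B_{uv})=R_{uv}$.

The true correspondence is the identity on $[m]$. The number of vertices that a solution matches correctly is thus $\sum_i\tilde{\mathbb E}x_{ii}$.

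## 3 Relaxing the Padding Approaches

For $w\in\{0,1\}$, define the edge error
$$\mathrm{err}(\tau)=\sum_{i<j}\Big[A_{ij}\big(1-B_{\tau(i)\tau(j)}\big)+w\,(1-A_{ij})B_{\tau(i)\tau(j)}\Big].$$
The *naive* padding of [1] minimizes this with $w=0$, and the *centered* padding with $w=1$. When $\Lambda=\frac12\mathbf J$, the *oracle* padding is equivalent to the centered one. Since $\mathrm{err}\in\mathcal F_2$, we may call a level-$d$ solution *optimal* if it minimizes $\tilde{\mathbb E}\,\mathrm{err}$.

### 3.1 Theory

Proofs are given in Appendix B. The main theorem is a negative result about graphs with no correlation at all.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $A\sim G(m,1/2)$ and $B\sim G(n,1/2)$ be independent, with $m<n$, and let*
$$1\le d\le c\,\frac{\log^2(n/m)}{\log n},\qquad \eta=(m/n)^{1/(100d)}.$$
*With high probability there is a level-$d$ solution on matchings such that $\tilde{\mathbb E}x_S=0$ for every unfaithful $S$ with $|S|\le2d$, and*
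$$\sum_{i,u}\tilde{\mathbb E}x_{iu}\ge(1-2\eta)m.$$

The largest faithful matching really has only $O(\log n)$ nodes [11]. Yet for any $d=o(\log n)$, the theorem allows $m=n^{1-o(1)}$ and $\eta=o(1)$.

A noisy true copy cannot compete with this almost perfect false one.

**Theorem 4.** *Fix $\rho,\epsilon,\delta\in(0,1)$, and let $(A,B)\sim\mathrm{CorrER}(\frac12\mathbf J,\rho\mathbf J)$ with $m\to\infty$ and $m\le n^{1-\epsilon}$. There is $c_1=c_1(\rho,\epsilon,\delta)>0$ such that, for $2\le d\le c_1\log n$ and each of the three padding schemes, with high probability every optimal level-$d$ solution satisfies*
$$\tilde{\mathbb E}\,\mathrm{err}\le\delta m^2\qquad\text{and}\qquad\sum_i\tilde{\mathbb E}x_{ii}\le\delta m.$$
*This remains true if $o(m)$ correct hard seeds are imposed.*

Raising the level by a constant factor reverses the conclusion.

**Theorem 5.** *Suppose that either the model and padding are as in Theorem 4, or the padding is centered and $\Lambda_{uv}\in[\alpha,1-\alpha]$ and $R_{uv}\ge\frac12+\alpha$ for a fixed $\alpha>0$. There is a constant $C$ such that, if $m\ge C\log n$ and $d\ge C\log n$, then with high probability every optimal level-$d$ solution has $\tilde{\mathbb E}x_{ii}=1$ for all $i$.*

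This is the easy direction. It applies the argument of [1] to subtemplates of logarithmic size, in the spirit of the sampling method of [12].

**Remark 6.** The solution used to prove Theorem 4 sends no unseeded vertex into the true location. So even when the correct match is known, these relaxations cannot certify that it beats the matches lying elsewhere.

### 3.2 Construction

Put $\ell=\log(n/m)$, $\theta=1-\eta$, $\lambda=\theta/n$ and $D=\lfloor\gamma\ell\rfloor$, where $\gamma$ is a small absolute constant. For a set $S$ of at most $2d$ nodes, define
$$y(S)=\sum_{(W,E)}\lambda^{|W|}\chi_E. \tag{1}$$
The sum is over matchings $W\supseteq S$ with $|W|\le D$, and graphs $E$ on $W$ in which every node of $W\setminus S$ has an edge. Summing over the edges inside $S$ gives a factor $\prod_{\{a,b\}\subseteq S}(1+\chi_{ab})$, so $y(S)=0$ unless $S$ is a faithful matching. After a tiny correction and normalization, $y(S)$ will be $\tilde{\mathbb E}x_S$.

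Formula (1) follows the pseudo-calibration recipe of [8]. From there we also take the idea of proving positivity by cutting each graph at minimum separators. The difficulty is that the pieces may share labels when they are multiplied back together. In [8] this is repaired by an iterated factorization.

We instead record the shared labels in the matrix index. This leads to two identities, $M\approx LQL^\top$ and $L\approx L\Gamma$, where $M$ is the moment matrix. The matrix $Q$ is indefinite, but the second identity confines $L^\top f$ to vectors on which $Q$ is positive. This device handles both features described in Section 2.1.

## 4 Discussion

For $\log n\ll m\le n^{1-\epsilon}$, the matched filter needs level $\Theta(\log n)$. Enlarging the template from polylogarithmic size to $n^{0.99}$ saves at most a constant factor in the level. The objective gap observed in [1] may guide a search, but below this level it cannot be certified.

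These are limits on the hierarchy, not on all algorithms. With a large multiple of $\log n$ seeds, comparing adjacencies to the seeds already finds the true match, while Theorem 4 still applies.

Two cases remain open. Our false copy omits a small fraction of the template, so we do not settle exact subgraph isomorphism, the case $\rho=1$. Theorem 3 also requires $n/m\ge2^{\Omega(\sqrt{\log n})}$. We expect the correct level for larger templates to be of order $\log(2n/m)$.

## References

1. D. L. Sussman, Y. Park, C. E. Priebe and V. Lyzinski. Matched filters for noisy induced subgraph detection. arXiv:1803.02423.
2. V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe and G. Sapiro. Graph matching: relax at your own risk. *IEEE Trans. Pattern Anal. Mach. Intell.* 38, 2016.
3. M. Laurent. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. *Math. Oper. Res.* 28, 2003.
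4. C. H. M. Shiu, H. V. Cheng and L. Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173.
5. J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. Preprint, 2023.
6. D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz and V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. *TCC*, 2023.
7. A. Bogdanov, C. Jones, A. Rosen and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227.
8. B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48, 2019.
9. C. Jones, A. Potechin, G. Rajendran and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. arXiv:2303.17506.
10. R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. arXiv:1401.2436.
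11. S. Chatterjee and P. Diaconis. Isomorphisms between random graphs. arXiv:2108.04323.
12. S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92, 2002.
13. K. Ahn, D. Medarametla and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
14. H. Perfect. Applications of Menger's graph theorem. *J. Math. Anal. Appl.* 22, 1968.
15. T. Gur, N. Lifshitz and S. Liu. Hypercontractivity on high dimensional expanders. *STOC*, 2022.

## Appendix A: Auxiliary Results

Here $A$ and $B$ are independent of density $1/2$, and $d\le D\le\frac1{10}\log n$. Put $\zeta=n^{-1/3}$. Paths may consist of a single vertex, and "disjoint" means vertex-disjoint.

**Proposition 7.** *With high probability, for every $j\le d$ host vertices and every pattern of adjacency to them, the number of other host vertices with that pattern is $(1\pm\zeta)n2^{-j}$.*

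*Proof.* There are $2^{O(\log^2n)}$ events. By Chernoff's bound, each fails with probability at most $\exp(-n^{1/5})$. ∎

**Proposition 8.** *Fix a matching $S$. Let $\mathcal H$ be a deterministic family of graphs $(W,E)$, where $W\supseteq S$ is a matching, $|W\setminus S|=h$, and every node of $W\setminus S$ has an edge. Then*
$$\mathbb E\Big(\sum_{\mathcal H}\chi_E\Big)^2\le h!\,|\mathcal H|\le(mn)^h\,2^{\binom{|S|+h}2}.$$
*Sums with different values of $h$ are orthogonal.*

*Proof.* We have $\mathbb E\chi_E\chi_{E'}=0$ unless $E$ and $E'$ have the same template projection and the same host projection. In that case $W\setminus S$ and $W'\setminus S$ have the same labels. Given $(W,E)$, this leaves at most $h!$ choices of $W'$, each of which determines $E'$. Finally, there are at most $(mn)^h/h!$ choices of $W$. ∎

The next statement is a form of the graph matrix bound of [13], and we include its proof. A *shape* $H$ is a graph $(V,E)$ with subsets $U,U'\subseteq V$ such that every vertex outside $U\cup U'$ has an edge. For a symmetric matrix $G$ of order $N$, define
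$$G_H[\psi,\psi']=\sum_{\phi}\prod_{ab\in E}G_{\phi(a)\phi(b)}.$$
The sum is over injections $\phi:V\to[N]$ that equal $\psi$ on $U$ and $\psi'$ on $U'$.

**Proposition 9.** *With high probability the following holds for $(G,N)=(\tilde A,m)$ and $(\tilde B,n)$, and for all shapes with $|V|\le3D$. If $H$ has $p$ disjoint paths from $U$ to $U'$, and $h=|V\setminus(U\cap U')|$, then*
$$\|G_H\|\le(\log n)^{4h}N^{(|V|-p)/2}.$$

*Proof.* If $h=0$, the matrix is diagonal with entries $\pm1$. Otherwise, we may assume that every vertex of $U\cap U'$ is one of the paths.

Color each element of $[N]$ independently by a uniform vertex of $V\setminus(U\cap U')$. Let $X$ be the part of $G_H$ in which each such vertex receives a label of its own color. Then $G_H$ is $h^h$ times the average of $X$ over colorings.

Fix a coloring and expand $\mathbb E\,\mathrm{tr}(XX^\top)^q$ with $q=\lceil\log^2n\rceil$. A term consists of $2q$ labeled copies of $H$, all of which agree on $U\cap U'$. It vanishes unless each labeled edge is repeated. In a nonvanishing term:

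- A vertex on none of the paths takes at most $q$ labels. Indeed, each of its labels occurs in a second copy and, by the coloring, at the same vertex.
- A path with $k\ge1$ edges traces a closed walk of length $2qk$ in which every edge is repeated. It therefore uses at most $qk+1$ labels.

So at most $q(|V|-p)+p$ labels are used. There are at most $(2q)^{2qh}$ patterns of equalities among them. By Minkowski's inequality,
$$\big(\mathbb E\|G_H\|^{2q}\big)^{1/2q}\le(2qh)^hN^{(|V|-p)/2}N^{p/2q},$$
and $N^{p/2q}\le2$. The norm exceeds twice this bound with probability at most $4^{-q}$, and there are at most $2^q$ shapes. ∎

We now describe how graphs are cut. A set *separates* $S$ from $Y$ if it meets every path from $S$ to $Y$. A set $T$ is *linked into* $Y$ if there are $|T|$ disjoint paths from $T$ to $Y$. Following [8], a *ribbon from $S$ to $T$* is a graph containing $S$ and $T$ in which all other vertices have an edge. It is *middle* if $|S|=|T|$ and $S$ is linked into $T$. It is *left* if:

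1. every set other than $T$ that separates $S$ from $T$ has more than $|T|$ vertices;
2. every vertex outside $T$ can be reached from $S$ by a path avoiding $T$;
3. no edge lies inside $T$.

By Menger's theorem, a left ribbon has $|T|$ disjoint paths from $S$ to $T$. To *glue at $T$* is to take the union of two graphs whose vertex sets meet exactly in $T$.

**Proposition 10.**

*(a) Let a graph contain the sets $S$ and $Y$. It arises in exactly one way by gluing a left ribbon $G_1$, from $S$ to some $T$, at $T$ to a graph $G_2$ that contains $Y$ and in which $T$ is linked into $Y$. Moreover, $|T|$ is the maximum number of disjoint paths from $S$ to $Y$.*

*(b) Let a left ribbon $G_1$ from $S$ to $T$ be glued at $T$ to a graph $G_2$ containing $T'$. The union is a left ribbon from $S$ to $T'$ if and only if $G_2$ is a left ribbon from $T$ to $T'$.*

*Proof.* (a) Fix a maximum family of disjoint paths from $S$ to $Y$. Every minimum separator consists of one vertex from each path.

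Given two minimum separators, choose the earlier of their vertices on each path. The chosen set separates $S$ from both. Otherwise some path from $S$ would first meet their union at an unchosen vertex of one separator. It could then follow a fixed path to $Y$ and avoid the other separator. Hence there is a minimum separator $T^*$ that is earliest on every path and separates $S$ from every minimum separator.

Let $K$ be the set reachable from $S$ while avoiding $T^*$. Let $G_1$ consist of $K\cup T^*$ and the edges meeting $K$, and obtain $G_2$ by deleting $K$. The final segments of the fixed paths link $T^*$ into $Y$ in $G_2$. A set of at most $|T^*|$ vertices separating $S$ from $T^*$ in $G_1$ is a minimum separator of $S$ from $Y$. It meets every initial segment, so it equals $T^*$. Thus $G_1$ is left.

Conversely, in any such decomposition, concatenating paths shows that $T$ is a minimum separator. So $T^*$ separates $S$ from $T$. Condition 1 forces $T=T^*$, and conditions 2 and 3 then determine $G_1$.

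(b) Suppose the union is left. Every path from $S$ into $G_2$ has a final segment in $G_2$ that starts in $T$. So a set separating $T$ from $T'$ in $G_2$ also separates $S$ from $T'$, and all three conditions pass to $G_2$.

Suppose instead that $G_2$ is left. Fix $|T|$ disjoint paths from $S$ to $T$ in $G_1$. They give condition 2 for the union, and condition 3 is immediate.

For condition 1, let $C$ separate $S$ from $T'$, with $|C|\le|T'|$, and let $C_1$ be its part in $G_1$. Replace $C_1$ by the endpoints of the fixed paths that it meets. The new set is no larger and separates $T$ from $T'$ in $G_2$, so it equals $T'$. Therefore $C\setminus C_1=T'\setminus T$ and $|C_1|=|T\cap T'|$. Now $C_1\cup(T\setminus T')$ separates $S$ from $T$ in $G_1$ and has at most $|T|$ vertices, so it equals $T$. Hence $C=T'$. ∎

We also use a standard strengthening of Menger's theorem [14]: the sets of endpoints of families of disjoint paths starting in a given set are the independent sets of a matroid.

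## Appendix B: Proofs of Main Results

### Proof of Theorem 3

Use the parameters of Section 3.2. We choose $\gamma$ small and then $c\le\gamma^2$. All constants in $O(\cdot)$ are absolute. For large $n$, the hypothesis on $d$ gives
$$4d\le D,\qquad \log\log n\le D,\qquad \ell D\ge125\,d\log n,\qquad \eta^d=2^{-\ell/100}.$$
From now on the vertex set of every ribbon is a matching. Let $M[S,S']=y(S\cup S')$, indexed by faithful matchings of size at most $d$. There are at most $n^{2d}$ matchings of such size.

**Step 1: two identities.** A *state* is a pair $(T,Z)$, where $T$ is a faithful matching of size at most $d$, and $Z$ is a set of at most $2D$ labels disjoint from $\mathrm{lab}(T)$. Put $\mu(T)=\lambda^{|T|}2^{\binom{|T|}2}\le1$. Write $W[Z]$ for the nodes of $W$ that have a label in $Z$.

For label sets $X,Y,X'$ we have
$$\mathbf 1\{X,Y,X'\text{ pairwise disjoint}\}=\sum_{Z\subseteq X}\sum_{Z'\subseteq X'}\kappa(Z,Y,Z'), \tag{2}$$
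where
$$\kappa(Z,Y,Z')=\mathbf 1\{Z\triangle Z'\subseteq Y\}\,(-1)^{|Z\triangle Z'|+|(Z\cap Z')\setminus Y|}.$$
To see this, expand the product over all labels of $1-ab-a'b+aa'(2b-1)$, where $a,b,a'$ indicate membership in $X,Y,X'$.

Define three matrices by sums over ribbons $(W,E)$ with $|W|\le D$:
$$\begin{aligned}
L[S,(T,Z)]&=\mu(T)^{1/2}\sum\lambda^{|W\setminus T|}\chi_E,\\
Q[(T,Z),(T',Z')]&=\big(\mu(T)\mu(T')\big)^{-1/2}\sum\kappa(Z,\mathrm{lab}(W),Z')\,\lambda^{|W|}\chi_E,\\
\Gamma[(T,Z),(T',Z')]&=\big(\mu(T')/\mu(T)\big)^{1/2}(-1)^{|Z|}\sum\lambda^{|W\setminus T'|}\chi_E.
\end{aligned}$$

- In $L$, the sum is over left ribbons from $S$ to $T$ with $Z\subseteq\mathrm{lab}(W)$.
- In $Q$, it is over middle ribbons from $T$ to $T'$.
- In $\Gamma$, it is over left ribbons from $T$ to $T'$ with $Z\cup Z'\subseteq\mathrm{lab}(W)$, in which $T$ is linked into $T'\cup W[Z']$.

In the sum for $Q$, edges inside $T$ or inside $T'$ can be added or deleted freely. In the sum for $\Gamma$, the same is true of edges inside $T$ but not inside $T'$. So the formula for $Q$ gives zero if $T$ or $T'$ is unfaithful. The formula for $\Gamma$ gives zero if $T'$ is faithful and $T$ is not. In the products below, we may therefore let the intermediate indices range over all matchings.

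We claim that
$$LQL^\top=M+\Delta_1,\qquad L\Gamma=L+\Delta_2, \tag{3}$$
where each entry of $\Delta_1$ and $\Delta_2$ is a sum over a deterministic family of ribbons with $D<|W|\le3D$, weighted as in $M$ and $L$ respectively.

For the first identity, take a ribbon from $S$ to $S'$. Apply Proposition 10(a) from $S$ with $Y=S'$. Then apply it to the remainder, from $S'$ with $Y=T$. This gives a bijection between ribbons from $S$ to $S'$ and triples consisting of:

- a left ribbon on $W_1$ from $S$ to $T$;
- a middle ribbon on $W_2$ from $T$ to $T'$;
- a left ribbon on $W_3$ from $S'$ to $T'$.

The only constraint on a triple is that $\mathrm{lab}(W_1\setminus T)$, $\mathrm{lab}(W_2)$ and $\mathrm{lab}(W_3\setminus T')$ be pairwise disjoint. By (2), the sums over $Z$ and $Z'$ impose exactly this, and the weights multiply. So $LQL^\top$ counts once each ribbon whose three pieces have at most $D$ nodes.

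For the second identity, take a left ribbon from $S$ to $T'$ with $Z'\subseteq\mathrm{lab}(W)$, and cut it using $Y=T'\cup W[Z']$. By Proposition 10, this gives a bijection with pairs of ribbons, on $W_1$ and $W_2$, of the kinds counted by $L$ and $\Gamma$. The only constraint is that $\mathrm{lab}(W_1\setminus T)$ and $\mathrm{lab}(W_2\setminus T)$ be disjoint. Summing $(-1)^{|Z|}$ over their common subsets imposes this. That proves (3).

**Step 2: the truncation errors.** A ribbon in $\Delta_1$ or $\Delta_2$ has $h\ge|W|/2>D/2$ nodes outside its two ends. It satisfies $\binom{|W|}2\le3Dh$, its weight is at most $\lambda^h$, and it appears for at most $2^{6D}$ sets $Z'$. Proposition 8 gives, for $j=1,2$,
$$\mathbb E\|\Delta_j\|_F^2\le n^{4d}2^{6D}\sum_{h>D/2}2^{(3D-\ell)h}\le n^{4d}2^{-\ell D/5}\le n^{-21d}.$$
So with high probability
$$\|\Delta_1\|,\|\Delta_2\|\le n^{-10d}. \tag{4}$$
From now on, assume (4) and the conclusions of Propositions 7 and 9.

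**Step 3: the leading parts of $Q$ and $\Gamma$.** Let $Q_0$ be the part of $Q$ with $W=T=T'$. It is diagonal, with entries $(-1)^{|Z|}$.

Let $\Gamma_0$ be the part of $\Gamma$ in which $W=T\supseteq T'$ and $Z'$ is the set of template labels of $T\setminus T'$. This forces $Z=\emptyset$, and the entry equals $(\mu(T)/\mu(T'))^{1/2}$. We prove that
$$\|Q-Q_0\|,\ \|\Gamma-\Gamma_0\|\le\xi:=2^{-\ell/5}. \tag{5}$$

*A common estimate.* A *term* is a ribbon together with the row $(T,Z)$ and column $(T',Z')$ in which it is counted. In each term we will declare a set $P\subseteq T$ *pinned*, and call the other $h$ nodes of $W$ *free*. Put $Z_0=(Z\cup Z')\setminus\mathrm{lab}(W)$. This set is empty for $\Gamma$ and lies in $Z\cap Z'$ for $Q$.

Fix $P$, $Z_0$, and the way the pinned nodes enter the row and column. The *type* of a term records, up to renaming the free nodes:

- the edges that meet a free node;
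- which free nodes lie in $T$ and in $T'$;
- which of their labels lie in $Z$ and in $Z'$.

There are at most $2^{h(D+6)}$ types.

Let $X$ be the matrix obtained by summing $\chi_E$ over the terms of one type that have no edges inside $P$. Suppose the free nodes carry $p_A$ disjoint paths from $T$ to nodes whose template label is in $\mathrm{lab}(T')\cup Z'$. Suppose they also carry $p_B$ such paths for host labels. Then
$$\|X\|\le2^{O(hD)}\,m^{(h-p_A)/2}\,n^{(h-p_B)/2}. \tag{6}$$

To prove this, number the free nodes. Their template labels and their host labels are chosen by two separate injections, both avoiding $\mathrm{lab}(P)\cup Z_0$. With ordered indices, the sum is therefore a Kronecker product of two matrices.

Each factor is a diagonal block of a matrix from Proposition 9. Put the pinned nodes in $U\cap U'$, together with the relevant labels of $Z_0$ as isolated vertices. Put a free node in $U$, or in $U'$, when its label appears in the row, or in the column.

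Forgetting the numbering counts every term equally often and merges at most $(h!)^2$ rows or columns into one. This multiplies the norm by at most $(h!)^2$. Discarding indices that are not states cannot increase the norm. This proves (6).

We combine these bounds using a consequence of Cauchy–Schwarz. If each row is used by at most $a$ of the matrices $X_\pi$, and each column by at most $b$, then
$$\Big\|\sum_\pi X_\pi\Big\|\le\sqrt{ab}\,\max_\pi\|X_\pi\|. \tag{7}$$
We treat each choice of $|T|$, $|T'|$, $|T\cap T'|$ and $|P|$ separately, which costs a factor $2^{O(D)}$.

*The matrix $Q$.* Pin $P=T\cap T'$. The terms with $h=0$ form $Q_0$. For $h\ge1$, the free nodes carry $p=|T|-|P|$ disjoint paths from $T$ to $T'$. Each has at least two nodes, so $p\le h/2$.

The power of $\lambda$ in the term is $h-p$. Summing over the edges inside $P$ gives $2^{\binom{|P|}2}$, which is at most the normalizing factor $2^{\binom{|T|}2}$. The sign depends only on the type and on $Z_0$. By (6), the part with given $(P,Z_0)$ and $h$ has norm at most
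$$2^{O(hD)}(m/n)^{(h-p)/2}\le2^{O(hD)-\ell h/4}.$$
Each row or column is used by at most $2^{d+2D}$ pairs $(P,Z_0)$. Apply (7) and sum over $h\ge1$. For small $\gamma$, this gives (5) for $Q$.

*The matrix $\Gamma$.* In any term there are $|T'|$ disjoint paths from $T$ to $T'$, and $|T|$ disjoint paths from $T$ into $T'\cup W[Z']$. By the matroid property, the latter can be chosen so that every node of $T'$ is an endpoint. Call such a family a *linkage*. It uses no edge inside $T$, and each node of $P_0=T\cap T'$ is a one-node path in it.

Divide the coefficient of each term equally among its linkages. Given a linkage, let $P_1$ consist of its one-node paths outside $T'$ whose host label is not in $Z'$. Their template labels must then be in $Z'$. Pin $P=P_0\cup P_1$.

For fixed $(P_0,P_1)$, the share of the coefficient depends only on the type, and not on the edges inside $P$. The terms with $h=0$ form $\Gamma_0$. For the others, put
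$$r=|P_1|,\qquad e=\binom{|P|}2-\binom{|P_0|}2.$$

The remaining paths of the linkage lie among the free nodes. Suppose that $s$ of them end in $T'$, that $r_B$ end at a node with host label in $Z'$, and that $r_A$ are left over. The last group end at nodes with template label in $Z'$. So (6) applies with $p_A=s+r_A$ and $p_B=s+r_B$. The paths counted by $p_A$ have at least two nodes, so $p_A\le h/2$.

We have $|T|=|P|+s+r_A+r_B$ and $|T'|=|P_0|+s$. The power of $\lambda$ in the term is therefore
$$|W|-\frac{|T|+|T'|}2=\frac r2+\frac{h-p_A}2+\frac{h-p_B}2.$$
Summing over the edges inside $P$ gives $2^e$. The power of two in $(\mu(T')/\mu(T))^{1/2}$ is at most $2^{hD-e/2}$. Since $\lambda\le1/n$, the part with given $(P_0,P_1)$ and $h$ has norm at most
$$2^{O(hD)-\ell h/4}\,\big(2^e/n^r\big)^{1/2}.$$

A row is used by at most $3^d$ pairs $(P_0,P_1)$. For a column, there are at most $2^{d+2D}$ choices of $P_0$ and of the template labels of $P_1$. Since $P$ is faithful, Proposition 7 leaves at most $2n^r2^{-e}$ choices of the host labels of $P_1$. In (7), this cancels the factor $(2^e/n^r)^{1/2}$. Summing over $h\ge1$ completes the proof of (5).

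**Step 4: positivity of the leading part.** We show that, on the states with $Z=\emptyset$,
$$\Gamma_0\Gamma_0^\top\preceq2^{d+1}\,\mathrm{Id},\qquad \Gamma_0Q_0\Gamma_0^\top\succeq\tfrac12\eta^d\,\mathrm{Id}. \tag{8}$$

Both matrices are block diagonal. There is one block for each $I\subseteq[m]$ with $|I|=k\le d$, indexed by the faithful matchings with template labels $I$. For $J\subseteq I$, let $\Pi_J$ be the orthogonal projection that averages over each class of matchings agreeing outside $J$. By Proposition 7, every such class has size
$$(1+O(d\zeta))\,n^{|J|}\,2^{-\binom k2+\binom{k-|J|}2}.$$
Up to an error of norm $O(2^dd\zeta)$, the two blocks are therefore
$$\sum_{J\subseteq I}\theta^{|J|}\Pi_J\qquad\text{and}\qquad\sum_{J\subseteq I}(-\theta)^{|J|}\Pi_J.$$
The first bound in (8) follows.

For the second, we show that the projections nearly commute, as in the approximate Efron–Stein decompositions of [15]. Writing $\Pi_i$ for $\Pi_{\{i\}}$, we claim that
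$$\|\Pi_i\Pi_J-\Pi_{J\cup\{i\}}\|\le n^{-1/7}. \tag{9}$$
The left side is zero if $i\in J$. Otherwise fix a class for $J\cup\{i\}$. Choose a uniform member, let $u$ be the partner of $i$, and resample that partner to obtain $u'$.

Given only the fixed part, let $N$ and $N'$ count the faithful placements of $i$ and of $J$ respectively. By Proposition 7, up to factors $1+O(d\zeta)$:

- each $u$ is compatible with $N'2^{-|J|}$ placements of $J$;
- each pair $u\ne u'$ is compatible with $N'4^{-|J|}$ placements of $J$;
- each placement of $J$ is compatible with $N2^{-|J|}$ values of $u$.

Hence $\mathbb P(u,u')=(1+O(d\zeta))\mathbb P(u)\mathbb P(u')$ for $u\ne u'$, while $\mathbb P(u'=u\mid u)=O(2^d/n)$.

On this class, a vector in the range of $\Pi_J-\Pi_{J\cup\{i\}}$ is a function $\phi(u)$ of mean zero. Thus
$$\mathbb E(\Pi_i\phi)^2=\mathbb E\,\phi(u)\phi(u')=O(d\zeta)\,\mathbb E\phi^2,$$
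which proves (9).

Now let $\beta=1-\sqrt\eta$ and $\Phi=\prod_{i\in I}(\mathrm{Id}-\beta\Pi_i)$, in any fixed order. Each factor has least singular value at least $\sqrt\eta$, so $\Phi^\top\Phi\succeq\eta^d\,\mathrm{Id}$.

Expand $\Phi^\top\Phi$, and use (9) to replace each product of projections by a single $\Pi_J$. Since $\beta^2-2\beta=-\theta$, the result is $\sum_J(-\theta)^{|J|}\Pi_J$. The error has norm at most $2d\,4^dn^{-1/7}=o(\eta^d)$. This proves (8).

**Step 5: the moment matrix.** Let $f$ be a unit vector, and put $g=L^\top f$ and $g'=\Gamma_0^\top g$. By (3), (4) and (5),
$$\|g-g'\|\le\xi\|g\|+n^{-10d}.$$

If $\xi\|g\|\le n^{-10d}$, then $|g^\top Qg|\le2\|g\|^2\le n^{-10d}$.

Otherwise $\|g-g'\|\le2\xi\|g\|$. The rows of $\Gamma_0$ with $Z\ne\emptyset$ vanish, so (8) gives $g'^\top Q_0g'\ge2^{-d-2}\eta^d\|g'\|^2$. Consequently
$$g^\top Qg\ge g'^\top Q_0g'-7\xi\|g\|^2\ge\big(2^{-d-4}\eta^d-7\xi\big)\|g\|^2\ge0.$$

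In both cases (3) and (4) give $f^\top Mf\ge-2n^{-10d}$.

**Step 6: correction and normalization.** Let $y_0(S)$ count the faithful matchings of size at most $d$ that contain $S$. Its moment matrix is $KK^\top$, where $K[S,S']=\mathbf 1\{S\subseteq S'\}$. By Möbius inversion, $K^{-1}$ has entries in $\{0,\pm1\}$, so $KK^\top\succeq n^{-4d}\,\mathrm{Id}$. Therefore $y'=y+n^{-5d}y_0$ has a positive semidefinite moment matrix. It also vanishes on unfaithful sets.

By Proposition 8, the variables $y(\emptyset)-1$ and $y(\{a\})/\lambda-1$ have $L^2$ norm at most $2^{-\ell/3}$. So with high probability
$$y(\emptyset)=1\pm2^{-\ell/4},\qquad\sum_ay(\{a\})=(1\pm2^{-\ell/4})\,\theta m.$$
Also $0\le y_0\le n^{2d}$ and $2^{-\ell/4}=o(\eta)$.

The monomials $x_S$, for matchings $S$ of size at most $2d$, form a basis of $\mathcal F_{2d}$ on matchings. Setting $\tilde{\mathbb E}x_S=y'(S)/y'(\emptyset)$ gives the required solution. ∎

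### Proof of Theorem 4

The subgraph of $B$ on $\{2m+1,\dots,n\}$ is independent of $A$. For small $c_1$, Theorem 3 applies to this pair with $\eta\le2^{-\epsilon/(200c_1)}$.

Complete each matching of this pair to an injection as follows. Send every seed to itself. Send every other vertex $i$ to its partner if it has one, and to $m+i$ otherwise. The coordinates of the injection are affine functions of those of the matching. So the solution of Theorem 3 yields a level-$d$ solution on injections that respects the seeds.

In the local distribution of two unseeded vertices, an error occurs only if one of them had no partner. With $s=o(m)$ seeds, this solution, and hence every optimal one, satisfies
$$\tilde{\mathbb E}\,\mathrm{err}\le2\eta m^2+sm.$$

Let $F$ be the adjacency matrix of the pairs $ij$ in $[m]$ with $A_{ij}=1$ and $B_{ij}=0$. This is an Erdős–Rényi graph of density $q=(1-\rho)/4$, so with high probability $\|F-q\mathbf J\|=O(\sqrt m)$.

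For any level-$d$ solution, the matrix $Y_{ij}=\tilde{\mathbb E}x_{ii}x_{jj}$ is positive semidefinite with trace at most $m$. Since local distributions are nonnegative,
$$2\,\tilde{\mathbb E}\,\mathrm{err}\ge\mathrm{tr}(FY)\ge q\Big(\sum_i\tilde{\mathbb E}x_{ii}\Big)^2-O(m^{3/2}).$$
Both conclusions follow once $c_1$, and hence $\eta$, is small enough. ∎

### Proof of Theorem 5

Sending a pair $\{i,j\}$ to a different pair $\{u,v\}$ raises its expected error by at least a constant $g>0$. In the first case we may take $g=\rho/4$. In the second, put $a=2\Lambda_{ij}-1$ and $b=2\Lambda_{uv}-1$. As in [1], the increase is
$$\tfrac12\big(a^2+R_{ij}(1-a^2)-ab\big)\ge\tfrac\alpha2(1-a^2)\ge2\alpha^2(1-\alpha).$$

Fix $I\subseteq[m]$ of size $k=\lceil C\log n\rceil$, and let $\mathrm{err}_I$ count the errors within $I$. An injection $\tau:I\to[n]$ that moves $t$ vertices moves between $t(k-2)/2$ and $tk$ pairs. The difference $\mathrm{err}_I(\tau)-\mathrm{err}_I(\mathrm{id})$ depends on at most $2tk$ of the independent variables in Definition 2, and each changes it by at most 3.

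By McDiarmid's inequality, the difference is nonpositive with probability $\exp(-\Omega(g^2tk))$. There are at most $(kn)^t$ such injections. For large $C$, the identity is therefore the unique minimizer of $\mathrm{err}_I$ with probability at least $1-n^{-3}$.

The all-ones vector on pairs is a positive combination of the indicators of the sets $\binom I2$ with $|I|=k$. By Carathéodory's theorem, at most $\binom m2$ of these sets suffice. This gives a deterministic family of sets $I$ covering $[m]$, and weights $w_I>0$, with
$$\mathrm{err}=\sum_Iw_I\,\mathrm{err}_I.$$
With high probability the identity uniquely minimizes all these $\mathrm{err}_I$.

Since $d\ge k$, each $\tilde{\mathbb E}\,\mathrm{err}_I$ is an expectation under a local distribution. Thus $\tilde{\mathbb E}\,\mathrm{err}\ge\mathrm{err}(\mathrm{id})$, with equality only if all these local distributions are concentrated on the identity. Evaluation at the identity attains equality, so every optimal solution has $\tilde{\mathbb E}x_{ii}=1$ for all $i$. ∎
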